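# Short proofs of two theorems on the Gittins index for normal rewards

Claude

*Autonomous unpublished manuscript*

**Abstract:** For normal rewards whose mean has a normal prior, Yao showed that the excess of the Gittins index over the prior mean, measured in prior standard deviations, is nondecreasing in the prior variance, and that the index is strictly smaller than its Wiener process counterpart. We derive both theorems from one linear inequality, which characterizes the index in discrete and continuous time alike. The first follows by averaging the inequality over added noise, and the second by stopping at time $1/2$ after a very poor start. No equivariance result, discrete-time stopping boundary or optimal stopping rule is needed.

## 1. Introduction

In a multi-armed bandit problem with independent arms and discount factor $0<\beta<1$, the theorem of Gittins and Jones [5] reduces optimal allocation to the computation of one index for each arm. Consider an arm with rewards $X_n=\theta+\epsilon_n$, $n\ge1$, where $\theta$ is $N(u,v)$, the errors $\epsilon_n$ are iid $N(0,\sigma^2)$ and independent of $\theta$, and $v,\sigma^2>0$. Its Gittins index is

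$$
(1)\qquad \lambda(u,v,\sigma^2,\beta)=\sup_{\xi\ge1}\ E\Big(\sum_{n=1}^{\xi}\beta^{n-1}X_n\Big)\Big/E\Big(\sum_{n=1}^{\xi}\beta^{n-1}\Big).
$$

Here $\xi$ ranges over the stopping times of $X=(X_n)$, and $E$ includes averaging over $\theta$. We allow infinite stopping times and set $\beta^\infty=0$. By truncation, this does not affect the supremum.

Yao [9] gave two theorems on this index. The first says that $\lambda(0,v,\sigma^2,\beta)/\sqrt v$ is nondecreasing in $v$. The second, which is the rigorous part of that paper's corrected diffusion approximation, says that

$$
\lambda(u,v,1,\beta)<u+\sqrt c\,b(v/c),\qquad c=-\log\beta,
$$

where $b$ is the stopping boundary of Bather [1], defined in Section 3.1.

This note proves both theorems by means of the inequality

$$
(2)\qquad E\big[(\theta-\ell)(1-\beta^{\tau})\big]\le0 .
$$

Each index is the least $\ell$ for which (2) holds for all available stopping times $\tau$. The rewards do not appear in (2), so to compare two indices it suffices to compare their stopping times. Section 2 does this for two prior variances, and Section 3 for discrete and continuous time. The proofs use only textbook probability. They are compared with the original proofs in Remarks 1 and 4.

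Monotonicity of the index itself in the prior variance is due to Gittins and Wang [6], and Yu [10] extended it to exponential families by backward induction and stochastic orderings. Yao's stronger statement rests on adding independent noise to the observations, a device familiar from Blackwell's comparison of experiments [2]. Piray [7] has recently applied this device to arms with drifting means, and we use it too. Replacing the rewards by $\theta$ is a standard Wald-type step; see equation (4) of [9] and Section 2 of Russo [8]. The time change in Section 3.1 comes from the treatment of the Wiener process in [1], [3] and [9].

## 2. Monotonicity in the prior variance

**Lemma 1.** *For real $\ell$, we have $\lambda(u,v,\sigma^2,\beta)\le\ell$ if and only if (2) holds for every stopping time $\tau\ge1$ of $X$.*

*Proof.* The error $\epsilon_n$ has mean zero and is independent of $\{\xi\ge n\}$, so $X_n$ may be replaced by $\theta$ in (1). Termwise integration is permitted since $\sum\beta^{n-1}E|X_n|<\infty$. Summing the geometric series gives

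$$
(3)\qquad \lambda(u,v,\sigma^2,\beta)=\sup_{\xi\ge1}\frac{E[\theta(1-\beta^\xi)]}{E[1-\beta^\xi]} .
$$

The denominators are at least $1-\beta$, so the index is finite and the lemma follows. □

**Theorem 1** ([9], Theorem 1). *The function $v\mapsto\lambda(0,v,\sigma^2,\beta)/\sqrt v$ is nondecreasing.*

*Proof.* Let $u=0$, $\lambda=\lambda(0,v,\sigma^2,\beta)$ and $0<\rho<1$. Put

$$
X_n'=\rho X_n+\eta_n,
$$

where the $\eta_n$ are iid $N(0,(1-\rho^2)\sigma^2)$ and independent of $(\theta,X)$. Then $X'$ is a normal reward process with unknown mean $\rho\theta\sim N(0,\rho^2v)$ and error variance $\sigma^2$. For each fixed value of the sequence $(\eta_n)$, a stopping time $\xi\ge1$ of $X'$ is a stopping time of $X$, and so satisfies (2) with $\ell=\lambda$. Averaging over $(\eta_n)$ and multiplying by $\rho$ gives

$$
E\big[(\rho\theta-\rho\lambda)(1-\beta^\xi)\big]\le0 .
$$

By Lemma 1 applied to $X'$, $\lambda(0,\rho^2v,\sigma^2,\beta)\le\rho\lambda$. Now divide by $\rho\sqrt v$. □

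**Corollary 1.** *The index $\lambda(u,v,\sigma^2,\beta)$ is nondecreasing in both $u$ and $v$.*

*Proof.* Shifting all rewards by $u$ leaves the stopping times unchanged, so the index equals $u+\lambda(0,v,\sigma^2,\beta)$. The last term is nonnegative (take $\xi=1$), and hence nondecreasing in $v$ by Theorem 1. □

**Remark 1.** The proof in [9] first establishes monotonicity in $\sigma^2$, taking as known that randomized stopping cannot increase the supremum in (1). It then passes from $\sigma^2$ to $v$ by a scale equivariance formula quoted from [4]. That proof is already short, and the idea of adding noise is taken from it. The saving here is that the two prior variances are compared directly, and that the linearity of (2) reduces the point about randomization to Fubini's theorem.

**Remark 2.** The auxiliary results just mentioned come out of the same proof. Start from the parameters $(v_1,\sigma_1^2)$, take $\rho=\sqrt{v_2/v_1}$, which need not be less than 1, and give $\eta_n$ the variance $\sigma_2^2-\rho^2\sigma_1^2$. This yields

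$$
\frac{\lambda(0,v_2,\sigma_2^2,\beta)}{\sqrt{v_2}}\le\frac{\lambda(0,v_1,\sigma_1^2,\beta)}{\sqrt{v_1}}
\qquad\text{whenever}\qquad \frac{v_2}{\sigma_2^2}\le\frac{v_1}{\sigma_1^2},
$$

which contains scale equivariance as well as Lemma 1 and Remark 3 of [9].

**Remark 3.** It is observed in Remark 5 of [9], on the evidence of Gittins' tables, that $n\lambda(0,n^{-1},1,\beta)$ appears to increase with $n$. The same averaging shows that it is indeed nondecreasing.

Keep $u=0$ and $\lambda$ as in the proof of Theorem 1, and let $v'>v$. Put $X_n'=X_n+\eta$ with a *single* independent $\eta\sim N(0,v'-v)$, so that $X'$ has unknown mean $\theta'=\theta+\eta\sim N(0,v')$. For a stopping time $\xi\ge1$ of $X'$, fixing $\eta$ and then averaging gives $E[(\theta-\lambda)(1-\beta^\xi)]\le0$. Since $\xi$ is a function of $\theta'$ and $(\epsilon_n)$, we may replace $\theta$ here by $E[\theta\mid\theta',(\epsilon_n)]=(v/v')\theta'$. Lemma 1 then gives $\lambda(0,v',\sigma^2,\beta)\le(v'/v)\lambda$. Thus $\lambda(0,v,\sigma^2,\beta)/v$ is nonincreasing in $v$.

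## 3. Comparison with the index of a Wiener process

In this section $\sigma^2=1$ and $c=-\log\beta$. Let $W(t)=\theta t+B(t)$, where $B$ is a standard Brownian motion independent of $\theta$, and let $(\mathcal F_t)$ be the filtration of $W$. We realize the rewards as $X_n=W(n)-W(n-1)$, so that every stopping time of $X$ is a stopping time of $W$. Section 3.1 expresses Bather's boundary through (2), and Section 3.2 makes the comparison.

### *3.1. Bather's boundary*

Let $\{Z(s),\,0<s\le s_0\}$ be a standard Brownian motion run in the direction of decreasing $s$ from $Z(s_0)=z$, and let stopping at $s$ pay $Z(s)e^{-1/s}$. The function $b$ is the boundary of the stopping region for this problem. That is, $z\ge b(s_0)$ if and only if

$$
(4)\qquad E\big[Z(S)e^{-1/S}\big]\le z\,e^{-1/s_0}\quad\text{for all stopping times }0<S\le s_0 .
$$

We use nothing about $b$ beyond this definition. Write $\lambda^*=u+\sqrt c\,b(v/c)$.

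**Lemma 2.** *For real $\ell$, we have $\lambda^*\le\ell$ if and only if (2) holds for every stopping time $\tau\ge0$ of $W$.*

*Proof.* Given $\mathcal F_t$, the distribution of $\theta$ is normal with mean and variance

$$
(5)\qquad m(t)=\frac{u+vW(t)}{1+vt},\qquad v(t)=\frac{v}{1+vt}.
$$

Thus $m$ is a continuous Gaussian martingale which has variance $v-v(t)$ and generates $(\mathcal F_t)$. Put $s=v(t)/c$ and $s_0=v/c$. Then $Z(s)=(\ell-m(t))/\sqrt c$ is a Brownian motion of the above kind, started at $z=(\ell-u)/\sqrt c$. Its stopping times are $S=v(\tau)/c$, with $\tau$ a finite stopping time of $W$.

Now $\lambda^*\le\ell$ means $z\ge b(s_0)$. Since $e^{-1/s}=e^{-1/s_0}\beta^t$, by (4) this is equivalent to

$$
E\big[(\ell-m(\tau))\beta^\tau\big]\le\ell-u\quad\text{for all finite }\tau .
$$

Substituting $u=E\theta$ and, by optional sampling, $m(\tau)=E[\theta\mid\mathcal F_\tau]$ turns this into (2). Finally, (2) passes from $\tau\wedge n$ to a possibly infinite $\tau$ by dominated convergence. □

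### *3.2. The strict upper bound*

Lemmas 1 and 2 give $\lambda(u,v,1,\beta)\le\lambda^*$ at once, since the stopping times of $X$ are among those of $W$. To get strict inequality, we improve every integer-valued stopping time by a fixed amount.

**Theorem 2** ([9], Theorem 2). *For all real $u$, $v>0$ and $0<\beta<1$,*

$$
\lambda(u,v,1,\beta)<u+\sqrt c\,b(v/c).
$$

*Proof.* Let

$$
G=(\beta^{1/2}-\beta)(\lambda^*-\theta)^+-(\theta-\lambda^*)^+ .
$$

By (5), given $W(1/2)=w$, the variable $\theta$ is normal with a fixed variance and a mean that tends to $-\infty$ as $w\to-\infty$. Hence $E[G\mid W(1/2)=w]\to+\infty$. We can therefore fix $K$ so large that $\delta=E[G1_A]>0$, where $A=\{W(1/2)<-K\}$.

Given a stopping time $\xi\ge1$ of $X$, let $\tau=1/2$ on $A$ and $\tau=\xi$ off $A$. This is a stopping time of $W$, because $A\in\mathcal F_{1/2}$. Since $\beta^{1/2}-\beta\le\beta^{1/2}-\beta^\xi\le1$, we have $(\lambda^*-\theta)(\beta^{1/2}-\beta^\xi)\ge G$. So, by Lemma 2,

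$$
\begin{aligned}
E\big[(\theta-\lambda^*)(1-\beta^\xi)\big]
&=E\big[(\theta-\lambda^*)(1-\beta^\tau)\big]-E\big[(\lambda^*-\theta)(\beta^{1/2}-\beta^\xi)1_A\big]\\
&\le-\delta\ \le\ -\delta\,E[1-\beta^\xi].
\end{aligned}
$$

As $\delta$ does not depend on $\xi$, Lemma 1 gives $\lambda(u,v,1,\beta)\le\lambda^*-\delta$. □

**Remark 4.** The derivation in [9] starts from the retirement formulation of the index, converts discounted sums into integrals of the posterior mean, and integrates by parts. It then transfers the discrete problem to an unevenly spaced grid in the $s$ scale, invokes the existence of an optimal boundary on that grid, and compares the two continuation regions. All of these steps are replaced here by Lemma 1, and only the time change for the continuous problem is kept. Moreover, inclusion of the continuation regions by itself gives only the weak inequality. The stop at time $1/2$ supplies the strictness asserted in [9].
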